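# Near-Optimal Coresets for Clustering With Higher Powers of Distance in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A coreset for $(k,z)$-clustering is a weighted subset of the data that preserves, up to a factor $1\pm\varepsilon$, the sum of $z$th powers of distances to every set of $k$ centers. We determine the optimal coreset size in $\mathbb R^d$, up to logarithmic factors, for every fixed dimension $d$, every fixed power $z\ge1$, all $k\ge2$, and all small $\varepsilon$. For $z>2$, the known upper and lower bounds were polynomially far apart. We show that when $d\ge3$ the answer changes as soon as $z$ exceeds $2$. At high accuracy it is superlinear in $k$. For large $k$ it is $k\varepsilon^{-\gamma}$, with an explicit exponent $\gamma(d,z)$ that has up to three phase transitions. In the last phase $1/\gamma=1/z+2/(d-1)$, so more than $k/\varepsilon^2$ points can be necessary in constant dimension. When $d\le2$, the answer is $k/\varepsilon$ for every $z$. Our lower bounds lose no logarithmic factors and also apply to the number of bits in an arbitrary sketch.

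## I. Introduction

Center-based clustering measures a set of centers $C\subset\mathbb R^d$, $1\le|C|\le k$, by the objective

$$\operatorname{cost}(\mu,C)=\int f_C\,d\mu,\qquad f_C(x)=\operatorname{dist}(x,C)^z .$$

Here the data set $\mu$ is a finitely supported nonnegative measure and $z\ge1$. The powers $z=1$ and $z=2$ give $k$-median and $k$-means. Higher powers put more weight on poorly served points and interpolate toward $k$-center.

An *$\varepsilon$-coreset* of $\mu$ is a nonnegative measure $\nu$, supported on a subset of the data, such that

$$|\operatorname{cost}(\nu,C)-\operatorname{cost}(\mu,C)|\le\varepsilon\operatorname{cost}(\mu,C)\quad\text{for all }C .$$

Its *size* is its number of atoms. We ask how large a coreset must be when $d$ is a constant. Huang, Huang, Huang, and Wu [13] posed this question for $k$-median, answered it on the line, and gave partial results for general $d$ and $z$. For $z>2$, sampling gives size $\widetilde O(\min\{k\varepsilon^{-z},k^2\varepsilon^{-2}\})$ [7], whereas the lower bound in [13] is of order $k/\varepsilon$.

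We settle the question for all powers, up to logarithmic factors. Our contributions are as follows.

1. We find the optimal size as a joint function of $k$ and $\varepsilon$. For $d\ge3$ and $k\ge\varepsilon^{-\gamma}$ it is $\widetilde\Theta(k\varepsilon^{-\gamma})$, where, with $\theta=(d-1)(\frac12-\frac1z)$,

$$\gamma=\begin{cases}2d/(d+3),&\theta\le0,\\ 2d/(d+3-\theta),&0\le\theta\le1,\\ 2d/(d+4-2\theta),&1\le\theta\le2,\\ \big(\frac1z+\frac2{d-1}\big)^{-1},&\theta\ge2.\end{cases}\tag{1}$$

2. We construct coresets of this size by repeated local reweighting. For $z>2$, the analysis uses the fact that, away from its centers, a distance function on $\mathbb R^d$ has only the metric entropy of a convex function of $d-1$ variables.

3. We prove matching lower bounds. The hard queries arrange centers with dihedral symmetry, so that many small Voronoi facets can be moved independently.

### A. Related Work

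Early coresets for $k$-median and $k$-means in fixed dimension had size at least of order $\varepsilon^{-d}$ [10], [11]. Importance sampling [9], [16] removed the exponential dependence on $d$, and the bound quoted above for general $z$ is due to Cohen-Addad, Saulpic, and Schwiegelshohn [7]. The closest work to ours is [13], which, together with [10], gives $\widetilde\Theta(k/\varepsilon)$ for $k$-median on the line when $k\ge2$. A single center behaves differently: the geometric median has coresets of size $\widetilde O(\varepsilon^{-d/(d+1)})$ [1].

In unrestricted dimension, lower bounds appear in [6], [14], and bit complexity is studied in [25]. Huang, Li, and Wu [14] discovered that the size can exceed $k/\varepsilon^2$ in that setting. The recent paper [12] studies optimal sizes in unrestricted dimension and in doubling metrics. Lower bounds for these larger classes of spaces do not transfer to a fixed $\mathbb R^d$.

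The exponent $2d/(d+3)$ in the first line of (1) comes from the approximation of zonoids [4], [19] and also governs sketches of the hinge loss [17]. It appears here because, for $z=2$ and two centers, $f_C$ is a quadratic minus a ReLU ridge function. To our knowledge, the other three exponents have not appeared before.

We use several classical ideas. Halving by discrepancy is a standard route to coresets (see [15]), and our random walk follows Bansal [2] and Lovett and Meka [18]. Lemma 7 uses Minty's parametrization of monotone maps [20], much as Dudley [8] treats convex bodies. The lower bound combines Beck's Fourier averaging over similarities [3] with independent local modifications in the spirit of Schmidt [22].

### B. Roadmap

Section II fixes notation and quotes three tools. Section III states the main theorem. Sections IV and V establish its upper and lower bounds. The longer proofs are in the appendices.

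## II. Preliminaries & Notation

Constants implicit in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$ and $z$. A tilde hides powers of $\log(k/\varepsilon)$. We write $|x|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $\langle\sigma,f\rangle=\int f\,d\sigma$.

Let $\varepsilon^*(n,k)$ be the infimum of all $\varepsilon$ such that every data set in $\mathbb R^d$ has an $\varepsilon$-coreset of size at most $n$. An *$\varepsilon$-sketch* of $\mu$ is a bit string from which a fixed decoder returns every $\operatorname{cost}(\mu,C)$ within a factor $1\pm\varepsilon$.

**Proposition 1.**

1. (See [5].) For $0<\eta\le1$, the convex $K$-Lipschitz functions $[0,1]^n\to[-K,K]$ have a uniform $\eta$-cover of log-cardinality $O_{n,K}(\eta^{-n/2})$.
2. (See [21], [24].) Any $N\ge n$ polynomials of degree at most two on $\mathbb R^n$ realize at most $(O(N/n))^n$ sign vectors in $\{-,0,+\}^N$.
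3. (See [23].) If $F:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz and $\xi$ is uniform on $\{\pm1\}^n$, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge s)\le Ke^{-s^2/(KL^2)}$ for an absolute constant $K$.

## III. The Optimal Coreset Size

For $d\ge2$ and real $M,\ell\ge1$, put

$$\eta_\ell=\ell^{-\frac2{d-1}},\qquad V_M(\ell)=\frac1M\min\Big\{M^{-\min\{1,3/d\}},\ M^{-2/d}\eta_\ell,\ \eta_\ell^2\Big\},$$

$$\mathcal E(M,k)=\max_{1\le\ell\le\min\{k,M\}}\ \ell^{\frac12-\frac1z}\sqrt{V_M(\ell)}.\tag{2}$$

For $d=1$, put $\mathcal E(M,k)=1/M$. Taking $\ell=1$ shows that $\mathcal E(M,k)\ge1/M$ in every dimension.

**Theorem 2.** *Fix $d\ge1$ and $z\ge1$. For all $k\ge2$ and $M\ge1$,*

$$\mathcal E(M,k)\ \lesssim\ \varepsilon^*(kM,k)\ \lesssim\ \mathcal E(M,k)\log^{3/2}(2kM).$$

The maximum in (2) has a closed form. Let $p_i=(\theta-i)_+/(d-1)$ for $i=0,1,2$.

**Lemma 3.** *If $d\le2$, then $\mathcal E(M,k)=1/M$. If $d\ge3$, then*

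$$\mathcal E(M,k)=\min\Big\{M^{-1/\gamma},\ k^{p_0}M^{-\frac{d+3}{2d}},\ k^{p_1}M^{-\frac{d+2}{2d}},\ k^{p_2}M^{-\frac12}\Big\}.$$

*Proof.* For $d=2$, use $V_M(\ell)\le(M\ell)^{-2}$. For $d\ge3$, the function $F(\ell)$ maximized in (2) is the minimum of

$$\ell^{\frac{\theta}{d-1}}M^{-\frac{d+3}{2d}},\qquad \ell^{\frac{\theta-1}{d-1}}M^{-\frac{d+2}{2d}},\qquad \ell^{\frac{\theta-2}{d-1}}M^{-\frac12}.$$

Thus $\log F$ is concave and piecewise linear in $\log\ell$, with breakpoints at $\ell=M^{(d-1)/(2d)}$ and $\ell=M^{(d-1)/d}$. Evaluating there and at $\ell=1,M$ gives $\max_{[1,M]}F=M^{-1/\gamma}$. Each of the four terms in the lemma is therefore an upper bound for $\mathcal E$.

If $F$ has a maximizer over $[1,M]$ that is at most $k$, the first term is attained. Otherwise $\mathcal E=F(k)$ and $k$ lies on an increasing branch of $F$, so one of the other terms is attained. ∎

Solving $\mathcal E(M,k)=\varepsilon$ for $M$ gives the following.

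**Corollary 4.** *Let $k\ge2$ and $0<\varepsilon\le\varepsilon_0(d,z)$. The worst-case size of a smallest $\varepsilon$-coreset is $\Omega(S)$ and $\widetilde O(S)$, where $S=k/\varepsilon$ for $d\le2$, and*

$$S=k\cdot\min\Big\{\varepsilon^{-\gamma},\ \Big(\frac{k^{p_0}}{\varepsilon}\Big)^{\frac{2d}{d+3}},\ \Big(\frac{k^{p_1}}{\varepsilon}\Big)^{\frac{2d}{d+2}},\ \Big(\frac{k^{p_2}}{\varepsilon}\Big)^{2}\Big\}\quad\text{for }d\ge3.$$

**Remark 5.** Let $d\ge3$ and $z>2$. When $\varepsilon$ is small in terms of $k$, we have $S=k^{1+\frac{d(z-2)}{z(d+3)}}\varepsilon^{-\frac{2d}{d+3}}$, which is superlinear in $k$. When $k\ge\varepsilon^{-\gamma}$, we have $S=k\varepsilon^{-\gamma}$. For example, $\gamma=6z/(5z+2)$ in $\mathbb R^3$, and $\gamma=36/17>2$ for $z=4$ in $\mathbb R^{10}$. As $d\to\infty$, $\gamma$ tends to the sampling exponent $z$.

**Remark 6.** Informally, (2) describes the following query. Take about $k$ clusters of unit radius, each represented by $M$ points. Remove the centers from a $1/\ell$ fraction of them, and surround each of these clusters by $\ell$ centers at distance $\ell^{1/z}$. The total cost changes only by a constant factor, and the relative variation of $f_C$ across such a cluster is $\ell^{-1/z}$. The $\ell$ new centers can be tuned to expose a normalized error of $\sqrt{\ell V_M(\ell)}$.

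## IV. Coresets by Local Reweighting

In this section $d\ge2$. The case $d=1$ follows by embedding the line in the plane.

### A. Reweighting Inside a Cube

Put $q=d+4$. A map $P$ is *monotone* if $(P(x)-P(y))\cdot(x-y)\ge0$ for all $x,y$.

**Lemma 7.** *Let $Y\subset[0,1]^d$ have $n\ge q$ points and let $h=n^{-1/d}$. There is a random $q$-subset $S\subset Y$, always of diameter $O(h)$, such that every monotone $P:Y\to[-1,1]^d$ satisfies*

$$\mathbb E\sum_{x,y\in S}(P(x)-P(y))\cdot(x-y)\lesssim h^2.$$

*Proof.* These maps form a compact convex set, and the sum is linear in $P$. By the minimax theorem, it suffices to find a suitable subset for each fixed $P$.

Divide $[-1,2]^d$ into $\lfloor(n/q)^{1/d}\rfloor^d$ equal cubes. One of them contains $x+P(x)$ for at least $q$ points $x\in Y$. Any two of these points satisfy

$$|x-y|^2+2(P(x)-P(y))\cdot(x-y)+|P(x)-P(y)|^2\lesssim h^2,$$

and all three terms are nonnegative. ∎

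For $K\ge1$, let $\mathcal D(K)$ be the set of $1$-Lipschitz functions $g:[0,1]^d\to[-1,1]$ that are differences of two convex $K$-Lipschitz functions.

**Lemma 8.** *Let $8q\le n\le M\le m$, $U=24/M$, and $\tau=m^{-5}$. Let $Y\subset[0,1]^d$ have $n$ points, and let $u\in[\tau,U]^Y$, $\omega\in(0,1]^Y$, and $g_0:Y\to\mathbb R$. There is a random $Z\in\mathbb R^Y$ with the following properties, where $Z(g)=\sum_xZ_x\omega_xg(x)$.*

1. *We have $u+Z\in[0,2U]^Y$, and fewer than $n/8$ of its coordinates lie in $[\tau,U]$.*
2. *We have $\sum_xZ_x=0$, $Z(g_0)=0$, and $Z(g)=0$ for every affine $g$.*
3. *If $g\in\mathcal D(K)$, $\|g\|_\infty\le\eta_\ell$, and $|s|\le m^4$, then $\mathbb Ee^{sZ(g)}\le2\exp\big(O(s^2KV_M(\ell))\big)$.*

*Proof.* Start from $Z=0$, and call $x$ *alive* if $u_x+Z_x\in[\tau,U]$. While at least $n/8$ points are alive, draw $S$ from Lemma 7 applied to the alive points. Choose a unit vector $v$ supported on $S$ that satisfies the $d+3$ linear equations in item 2, and add $\pm\tau v$ to $Z$ with a fair sign. Items 1 and 2 hold when the walk stops.

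The quantity $|Z|^2-\tau^2\cdot(\text{number of steps})$ is a martingale, and $|Z|^2\le4nU^2$. So with probability at least $1/2$ the walk stops within $n_*=8nU^2/\tau^2$ steps. We condition on this event.

For item 3, write $g=\varphi-\psi$ with $\varphi,\psi$ convex and $K$-Lipschitz. At each point choose subgradients $\varphi',\psi'$ as limits of gradients along a common sequence of points of differentiability. Then $|\varphi'-\psi'|\le1$, and $P=\varphi'+\psi'$ is monotone with $|P|\le2K$. By convexity,

$$|g(x)-g(y)-(\varphi'-\psi')(y)\cdot(x-y)|\le\min\{2|x-y|,\ (P(x)-P(y))\cdot(x-y)\}.$$

Put $h=n^{-1/d}$, and define $v(g)$ like $Z(g)$. Since $v(\cdot)$ annihilates affine functions, we have $|v(g)|\lesssim\min\{h,\eta_\ell\}$. Lemma 7 also gives $\mathbb E|v(g)|\lesssim Kh^2$, conditionally on the past. Hence

$$\mathbb E\,v(g)^2\lesssim K\min\{h^3,h^2\eta_\ell,\eta_\ell^2\}.$$

As $|s\tau v(g)|\le1$, each step multiplies the moment generating function by at most $1+s^2\tau^2\,\mathbb E\,v(g)^2$. Finally, $n\le M$ implies $n_*\tau^2\min\{h^3,h^2\eta_\ell,\eta_\ell^2\}\lesssim V_M(\ell)$. The conditioning costs a factor of $2$. ∎

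### B. Local Profiles of Distance Functions

For a cube $Q$ with corner $x_Q$ and side $r_Q$, and a center set $C$, put

$$\delta_Q=\operatorname{dist}(Q,C),\qquad\Delta_Q=r_Q+\delta_Q,\qquad k_Q=|\{c\in C:\operatorname{dist}(c,Q)<r_Q\}|.$$

On $Q$, the function $f_C$ is $O(\Delta_Q^{z-1})$-Lipschitz. For a suitable constant $K_0$, the *profile*

$$g_Q(y)=\frac{f_C(x_Q+r_Qy)-\delta_Q^z}{K_0\,r_Q\,\Delta_Q^{z-1}},\qquad y\in[0,1]^d,$$

is therefore $1$-Lipschitz with values in $[0,1]$. Let $\mathcal G$ be the set of all profiles with $k_Q=0$, over all cubes and all finite center sets.

**Lemma 9.** *Every profile lies in $\mathcal D(O(1+k_Q))$. For each $\ell\ge1$, the class $\mathcal G$ has a uniform $\eta_\ell$-cover $\mathcal N_\ell\subset\mathcal G$ with $\log|\mathcal N_\ell|\lesssim\ell$.*

*Proof.* Discard the centers that are not nearest to any point of $Q$. A remaining center $c$ with $\operatorname{dist}(c,Q)\ge r_Q$ has $|x-c|\asymp\Delta_Q$ on $Q$, so the Hessian of $|x-c|^z$ is $O(\Delta_Q^{z-2})$ there. For a large constant $K$, let

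$$\Phi(x)=K\Delta_Q^{z-2}|x-x_Q|^2+\sum_{c:\,\operatorname{dist}(c,Q)<r_Q}|x-c|^z .$$

Both $\Phi$ and $\Phi-f_C=\max_c(\Phi-|\cdot-c|^z)$ are convex and $O((1+k_Q)\Delta_Q^{z-1})$-Lipschitz on $Q$. This proves the first claim.

Now let $k_Q=0$. Put $u(y)=(\operatorname{dist}(x_Q+r_Qy,C)-\delta_Q)/r_Q\in[0,\sqrt d]$ and $s=r_Q/\delta_Q\in(0,1]$. Then

$$g_Q=\frac{(1+su)^z-1}{K_0\,s\,(1+s)^{z-1}},$$

which is a Lipschitz function of $(s,u)$. It thus suffices to discretize $s$ and cover the functions $u$.

Each $u$ is $1$-Lipschitz, and $|y|^2/2-u(y)$ is convex. The segment from a point of $Q$ to its nearest center crosses $\partial Q$, so

$$u(y)=\min_{y'\in\partial[0,1]^d}\big(u(y')+|y-y'|\big).$$

Two such functions that are $\eta$-close on the boundary are therefore $\eta$-close everywhere. Apply Proposition 1(1), with $n=d-1$, on each of the $2d$ facets. ∎

### C. Halving

**Theorem 10.** *There is a constant $M_0$ such that every data set with $m=kM$ atoms, $M\ge M_0$, has a coreset of size at most $m/2$ and error $O(\mathcal E(M,k)\log^{3/2}m)$.*

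Appendix A contains the proof.

*Proof of the upper bound in Theorem 2.* The zero measure has error $1$, so we may assume that $M\ge M_0$ and that the claimed bound is below a small constant. Apply Theorem 10 until at most $kM$ atoms remain. By Lemma 3, there is $c>0$ with $\mathcal E(M',k)\le(M/M')^c\,\mathcal E(M,k)$ for all $M'\ge M$. The errors $\varepsilon_i$ of the successive steps therefore sum to $O(\mathcal E(M,k)\log^{3/2}(2kM))$. The total error is at most $\prod_i(1+\varepsilon_i)-1\lesssim\sum_i\varepsilon_i$. ∎

**Remark 11.** The covers enter only the analysis. The construction needs a constant-factor approximate clustering and polynomially many steps of the walk. For fixed $d$, the distribution in Lemma 7 solves a linear program of polynomial size.

## V. Lower Bounds for Coresets and Sketches

**Theorem 12.** *There is $c>0$ such that the following holds for $k\ge2$, $M\ge1$, and $\varepsilon\le c\,\mathcal E(M,k)$. Some data set has no $\varepsilon$-coreset of size at most $kM$. Moreover, no decoder admits $\varepsilon$-sketches of at most $kM$ bits for all data sets.*

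This contains the lower bound in Theorem 2. We prove it at the end of the section.

### A. A Counting Argument

**Lemma 13.** *Let $|X|\lesssim n$, and let $\xi\mapsto\sigma_\xi$ be a linear map from $\mathbb R^n$ to signed measures on $X$. Suppose that $\mu_\xi=\mu_0+\sigma_\xi$ is a data set on $X$ for each $\xi\in\{\pm1\}^n$. Let $\mathcal C$ be a family of center sets, $N$ a seminorm on signed measures on $X$, and $E_0>0$, such that*

1. *$\operatorname{cost}(\mu_\xi,C)\lesssim k$ for all sign vectors $\xi$ and all $C\in\mathcal C$;*
2. *$\sup_{C,C'\in\mathcal C}\langle\sigma,f_C-f_{C'}\rangle\gtrsim kN(\sigma)$ for all signed measures $\sigma$ on $X$;*
3. *$\mathbb EN(\sigma_\xi)\gtrsim E_0$ for uniform signs, and $N(\sigma_\xi)\lesssim E_0|\xi|/\sqrt n$ for all $\xi\in\mathbb R^n$.*

*Then there is $c>0$ such that, if $n\ge1/c$ and $\varepsilon\le cE_0$, some $\mu_\xi$ has no $\varepsilon$-coreset of size at most $cn$, and no decoder admits $\varepsilon$-sketches of at most $cn$ bits for all $\mu_\xi$.*

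*Proof.* Let $\bar N=\mathbb EN(\sigma_\xi)$. The function $(\xi,\xi')\mapsto N(\mu_\xi-\mu_{\xi'})$ is convex and $O(\bar N/\sqrt n)$-Lipschitz. By Jensen's inequality its mean is at least $\bar N$. Call a set of sign vectors *narrow* if this function is at most $\bar N/2$ on all of its pairs. Proposition 1(3), applied to two independent sign vectors, shows that for large $n$ a narrow set has probability at most $e^{-c'n}$, with $c'\gtrsim1$.

By items 1 and 2, two data sets with the same sketch satisfy $N(\mu_\xi-\mu_{\xi'})\lesssim\varepsilon$. Each sketch thus serves a narrow set, and at least $e^{c'n}$ sketches are needed.

Likewise, an $\varepsilon$-coreset $\nu_\xi$ of $\mu_\xi$ satisfies $N(\nu_\xi-\mu_\xi)\le\bar N/16$. Suppose all these coresets have size at most $s=\lfloor cn\rfloor$. At least half of the sign vectors have $N(\sigma_\xi)\le2\bar N$. Among their coresets, those supported on a given $s$-subset of $X$ form a set of diameter at most $6\bar N$ in an $s$-dimensional seminormed space. This set is covered by $97^s$ balls of radius $\bar N/8$, and each ball accounts for a narrow set. Hence

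$$\tfrac12\le\binom{|X|}{s}\,97^s\,e^{-c'n},$$

which fails for small $c$. ∎

### B. Patterns of Centers

In this subsection $d\ge3$, $M$ is the $d$th power of an integer, and $1\le\ell\le M$. Put

$$h=M^{-1/d},\qquad a=\ell^{-1/(d-1)},\qquad r=\min\{h,a\},\qquad\lambda=\min\{h,a^2\}.$$

Checking the cases $h\le a^2$, $a^2\le h\le a$, and $a\le h$ gives

$$\lambda r^2=MV_M(\ell),\qquad Mr^2\ge\lambda\ell.\tag{3}$$

Let $R=30d^2$ and $D=100R\,\ell^{1/z}$. Write $\mathbb B_s$ for the closed ball of radius $s$ about the origin. Fix a smooth radial function $\chi$ with values in $[0,1]$ that equals $1$ on $\mathbb B_R$ and vanishes outside $\mathbb B_{2R}$.

**Definition 14.** A *pattern of level $\ell$* consists of a set $C_0$ of $O(\ell)$ base centers and of optional centers $c_1,\dots,c_{\ell'}$, where $\ell'\asymp\ell$. All centers have norm in $[D-2,D+2]$, and the functions

$$\phi_i=D^{1-z}\,\chi\cdot\big(f_{C_0}-|\cdot-c_i|^z\big)_+$$

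satisfy the following conditions.

- (P1) Their supports are pairwise disjoint.
- (P2) $|\phi_i(x)-\phi_i(x')|\lesssim\lambda(1+|x-x'|/r)$ for all $x,x'$.
- (P3) For each $i$ there are a unit vector $\mathbf n_i$ and a set $G_i\subset\mathbb B_{5d}$ of volume $\gtrsim r^2/(\lambda\ell)$ such that, for $x\in G_i$, we have $\phi_i(x)\gtrsim\lambda$, and $\phi_i(x')=0$ whenever $\mathbf n_i\cdot(x'-x)\ge r/2$.

By (P1), optional centers act independently: for every index set $I$,

$$f_{C_0\cup\{c_i:\,i\in I\}}=f_{C_0}-D^{z-1}\sum_{i\in I}\phi_i\quad\text{on }\mathbb B_R.\tag{4}$$

**Lemma 15.** *Patterns of level $\ell$ exist for all $1\le\ell\le M$. For $\ell=1$, there is one with two centers in total.*

The construction is given in Appendix B.

We next describe the data. Divide $[-10d,10d]^d$ into $M$ equal cells and choose a point $x_j$ in the $j$th cell. With $e_1$ the first coordinate vector and $\delta_x$ the Dirac mass at $x$, define

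$$\alpha_j=\sum_{i=0}^d(-1)^i\binom di\delta_{x_j+ire_1},\qquad\sigma_\xi=\frac1M\sum_{j=1}^M\xi_j\alpha_j,\qquad\mu_0=\frac2M\sum_{j=1}^M|\alpha_j|.\tag{5}$$

Let $Tx=sOx+y$ be a random similarity, where $s\in[1,2]$, the orthogonal matrix $O$, and $y\in[0,1]^d$ are independent and uniform. It maps all the atoms in (5) into $\mathbb B_R$. Define the seminorm

$$N_0(\sigma)=\mathbb E_T\sum_i|\langle\sigma,\phi_i\circ T\rangle|.$$

**Lemma 16.** *For any pattern of level $\ell$, the points $x_j$ can be chosen so that*

$$\mathbb E_\xi N_0(\sigma_\xi)\gtrsim\sqrt{\ell V_M(\ell)},\qquad N_0(\sigma_\xi)\lesssim\sqrt{\ell V_M(\ell)}\,\frac{|\xi|}{\sqrt M}\quad\text{for all }\xi\in\mathbb R^M.$$

Appendix C contains the proof.

### C. Assembling the Instances

*Proof of Theorem 12.* We apply Lemma 13 with $n=k'M$, $k'=\lfloor k/2\rfloor$, and $E_0=\mathcal E(M,k)$, for $M$ a large $d$th power. This suffices, because enlarging $M$ by a constant factor changes $\mathcal E$ by at most a constant factor. The data consist of $k'$ translated blocks, each with its own $M$ signs. The blocks are so far apart that each is served only by its own centers. Write $\sigma^{(t)}$ for the restriction of $\sigma$ to block $t$, translated back to the origin.

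*The case $d\ge3$.* Use the blocks (5). Let $\ell^*$ attain the maximum in (2), and let $K_*\ge1$ be a constant such that the patterns of Lemma 15 have at most $K_*\ell$ centers. If $\ell^*\ge3K_*$, take $\ell=\ell^*/(3K_*)$ and $J=\lfloor k'/(K_*\ell)\rfloor$. Otherwise take $\ell=1$, the two-center pattern, and $J=k'$. In both cases $\ell\asymp\ell^*$ and $J\asymp k/\ell$.

A member of $\mathcal C$ selects $J$ blocks and gives each a center set of the form $T^{-1}(C_0\cup\{c_i:i\in I\})$. Every other block gets one center at its origin. This uses at most $k$ centers, and the cost is $O(k+JD^z)=O(k)$.

Given $\sigma$, select the $J$ blocks with the largest $N_0(\sigma^{(t)})$. In each, choose $T$ so that $\sum_i|\langle\sigma^{(t)},\phi_i\circ T\rangle|\ge N_0(\sigma^{(t)})$. Let $I$ consist first of the indices with negative terms, and then of those with positive terms. By (4), the two resulting values of $\langle\sigma,f_C\rangle$ differ by at least

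$$2^{-z}D^{z-1}\frac J{k'}\sum_tN_0(\sigma^{(t)})\gtrsim kN(\sigma),\qquad\text{where }N(\sigma)=\frac{\ell^{-1/z}}{k'}\sum_tN_0(\sigma^{(t)}).$$

Item 3 of Lemma 13 follows from Lemma 16 and the Cauchy–Schwarz inequality, since $\ell^{-1/z}\sqrt{\ell V_M(\ell)}\asymp\mathcal E(M,k)$.

*The case $d\le2$.* As in [13], we use geometrically growing scales on a line. Let $B=2z+1$. A block has atoms $B^j$, $1\le j\le M$, with weights $(2+\xi_j)B^{-jz}/M$. Its allowed center sets are $\{0\}$ and $\{0,B^i\}$, each of cost at most $3$. For a signed measure $\sigma$ on a block, put $v_j=B^{jz}\sigma(\{B^j\})$. Then

$$\langle\sigma,f_{\{0\}}-f_{\{0,B^i\}}\rangle=v_i+\sum_{j>i}v_j\big(1-(1-B^{i-j})^z\big).$$

The coefficients with $j>i$ sum to at most $z/(B-1)=1/2$. If $i$ maximizes $|v_i|$, the absolute value of the right side is at least $\|v\|_\infty/2\ge\|v\|_1/(2M)$. Lemma 13 applies with $N(\sigma)=\sum_t\|v^{(t)}\|_1/(k'M)$ and $E_0=1/M$. ∎

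## VI. Conclusion

We determined the size of optimal coresets for $(k,z)$-clustering in every fixed dimension, up to logarithmic factors. In the plane, the power $z$ does not affect the rate. From dimension three on, every power above two lets a query gain by surrounding a few clusters with many distant centers, and this produces the phase transitions in (1).

Two questions remain. We do not know whether the factor $\log^{3/2}(2kM)$ in Theorem 2 can be removed. We also have not tracked the dependence of the constants on $d$ and $z$, which would be needed to connect our rates with the high-dimensional ones in [12], [14].

## Appendix A: Proof of Theorem 10

Let $\mu$ have support $X$ with $|X|=m=kM$. Write $\Lambda=\log m$ and $\mathcal E=\mathcal E(M,k)$.

### A. The Construction

Let $A_0$ be a set of at most $k$ centers whose cost is within a constant factor of the minimum. Rescale $\mu$ so that $\operatorname{cost}(\mu,A_0)=k$.

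The minimal half-open dyadic cubes containing more than $M$ points of $X$ are disjoint, so there are fewer than $k$ of them. Add to $A_0$ one point from each, and call the result $A$. Thus $|A|\le2k$. Put $\rho(x)=\operatorname{dist}(x,A)$, let $a(x)$ be a nearest point of $A$, and let $\mu_a=\mu(\{x:a(x)=a\})$. With the usual sensitivities [9], [16], define

$$w(x)=\big(\rho(x)^z+1/\mu_{a(x)}\big)^{-1},\qquad u_x=\mu(\{x\})/w(x).$$

Then $\sum_xu_x\le3k$.

From now on, a *cube* is a maximal dyadic cube $Q$ with $\operatorname{dist}(Q,A)\ge\operatorname{diam}Q$. These Whitney cubes partition $\mathbb R^d\setminus A$, and $\rho\asymp r_Q$ on $Q$. A cube contains no point of $A$, so it contains at most $M$ points of $X$. We consider only cubes that meet $X$, and put $w_Q=\max_{X\cap Q}w$. We will repeatedly use that only $O(1)$ dyadic cubes of a given side $r$ lie within distance $O(r)$ of a given point.

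Let $U=24/M$ and $\tau=m^{-5}$. Call $x$ *movable* if $u_x\in[\tau,U]$. Call a cube *heavy* if it has at least $8q$ movable points. Movable points outside heavy cubes are *light*. Define $Z\in\mathbb R^X$ as follows.

- In each heavy cube $Q$, independently, apply Lemma 8 to the movable points, rescaled to $[0,1]^d$, with $\omega=w/w_Q$ and $g_0=\rho^z$. Call the result $Z_Q$.
- For each $a\in A$, consider the light points with $a(x)=a$. On these points, let $Z$ be a vertex of the polytope
$$0\le u_x+Z_x\le U,\qquad\sum_x Z_xw(x)=\sum_x Z_xw(x)\rho(x)^z=0.$$
At most two of the resulting values $u_x+Z_x$ lie strictly between $0$ and $U$. Also $\sum_x Z_x=0$, because $w\rho^z+w/\mu_a=1$.
- Set $Z_x=0$ at all other points.

Let $\nu(\{x\})=w(x)(u_x+Z_x)$ if $u_x+Z_x\ge\tau$, and $\nu(\{x\})=0$ otherwise.

Since $\sum_x(u_x+Z_x)\le3k$, at most $m/8$ coordinates of $u+Z$ are at least $U$, and $\|Z\|_1\le6k$. At most $m/8+4k$ further coordinates lie in $[\tau,U)$. Hence $\nu$ has at most $m/2$ atoms.

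For a center set $C$, write $\operatorname{cost}(\mu,C)=k\kappa$, so that $\kappa\gtrsim1$. Put $\delta(x)=\operatorname{dist}(x,C)$, $D_a=\delta(a)$, and $y_C=wf_C/\kappa\in\mathbb R^X$. The triangle inequality gives

$$\sum_a\mu_aD_a^z\lesssim k\kappa,\qquad w(x)\big(f_C(x)+\rho(x)^z+D_{a(x)}^z\big)\lesssim k\kappa.\tag{6}$$

The relative error of $\nu$ at $C$ is at most $|Z\cdot y_C|/k+O(m\tau)$. It therefore suffices to show that, with positive probability,

$$\sup_C|Z\cdot y_C|\lesssim k\Lambda^{3/2}\mathcal E.\tag{7}$$

### B. A Query Activates Few Cubes

Fix $C$. Call $x\in X\setminus A$ *active* if

$$\text{(a)}\ \ m^{-2}D_{a(x)}<\rho(x)<m^2D_{a(x)}\qquad\text{or}\qquad\text{(b)}\ \ \delta(x)<(1-m^{-2})\rho(x).$$

Call a cube active if it contains an active point.

In case (a), the cube of $x$ lies within $O(r_Q)$ of $a(x)$, and its side is one of $O(\Lambda)$ values determined by $a(x)$. In case (b), the center $c$ nearest to $x$ satisfies $m^{-2}\rho(x)<\rho(c)<2\rho(x)$, so the same holds with $c$ in place of $a(x)$. There are thus $O(k\Lambda)$ active cubes.

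If $\operatorname{dist}(c,Q)<r_Q$, then $\rho(c)\asymp r_Q$, because $\operatorname{dist}(Q,A)\ge\sqrt2\,r_Q$. Hence $\sum_Qk_Q\lesssim k$.

Define

$$B_Q=K_0w_Qr_Q\Delta_Q^{z-1}/\kappa,\qquad j_Q=1+w_Q\Delta_Q^z/\kappa.$$

We claim that

$$B_Q\lesssim j_Q^{1-1/z},\qquad j_Q\lesssim k,\qquad\sum_{Q\text{ active}}j_Q\lesssim k\Lambda.\tag{8}$$

The first bound follows from $w_Qr_Q^z\lesssim1$ and $\kappa\gtrsim1$. The second follows from (6).

For the third, fix a large constant $K$. Cubes with $\Delta_Q\le Kr_Q$ have $j_Q\lesssim1$. In any other cube, every data point has $D_{a(x)}\asymp\Delta_Q$ and fails (b). If such a cube is active, then (a) gives $m^{-2}\Delta_Q\lesssim r_Q$. Charge the cube to $a=a(x)$, where $x$ attains $w_Q$. Then $j_Q\lesssim1+\mu_aD_a^z/\kappa$. Moreover, $Q$ lies within $O(r_Q)$ of $a$ and $m^{-2}D_a\lesssim r_Q\lesssim D_a$. So each $a$ is charged $O(\Lambda)$ times, and (6) completes the proof of (8).

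### C. Light Points and Inactive Cubes

An inactive point $x\notin A$ is of one of two types:

- it is *inner* if $\rho(x)\le m^{-2}D_{a(x)}$;
- it is *outer* if $D_{a(x)}\le m^{-2}\rho(x)$ and $|\delta(x)-\rho(x)|\le m^{-2}\rho(x)$.

On the light points, the constraints on $Z$ let us replace $f_C(x)$ by

$$\tilde f(x)=f_C(x)-\rho(x)^z-D_{a(x)}^z .$$

This function vanishes on $A$. At inner and outer points, (6) gives $w|\tilde f|/\kappa\lesssim k/m^2$. At any data point of a cube $Q$, we have $w|\tilde f|/\kappa\lesssim B_Q$. Each cube has fewer than $8q$ light points. By (8), the light points therefore contribute

$$O\Big(\|Z\|_1\frac k{m^2}+U\sum_{Q\text{ active}}B_Q\Big)=O(k\Lambda/M)$$

to $Z\cdot y_C$.

Inner points have $\delta\ge(m^2-1)\rho$, and outer points have $\delta\le2\rho$. Since $m\ge M_0$ is large, the data points of an inactive cube all have the same type. In an inactive heavy cube, Lemma 8(2) lets us replace $f_C$ by $f_C-\delta_Q^z$ in the inner case and by $f_C-\rho^z$ in the outer case. After multiplication by $w/\kappa$, either function is $O(k/m^2)$ by (6). These cubes contribute $O(k^2/m^2)$ in total.

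As $\mathcal E\ge1/M$, both contributions satisfy the bound in (7).

### D. Active Heavy Cubes

A heavy cube contributes $B_QZ_Q(g_Q)$ to $Z\cdot y_C$.

For $\ell=2,4,8,\dots$ and $g\in\mathcal G$, let $\pi_\ell g$ be a nearest element of $\mathcal N_\ell$. For every profile put $\pi_1g=0$. Then $\|g-\pi_\ell g\|_\infty\le\eta_\ell$. If $k_Q=0$, let $\ell_Q$ be the largest power of two not exceeding $\min\{j_Q,k,M\}$. If $k_Q\ge1$, then $j_Q\lesssim1$, and we set $\ell_Q=1$. Split $g_Q$ into its coarse part $\bar g_Q=\pi_{\ell_Q}g_Q$ and the remainder $g_Q-\bar g_Q$.

*Coarse parts.* For each dyadic $\ell$ with $2\le\ell\le\min\{k,M\}$, there are $e^{O(\ell)}$ functions of the form $(\pi_\ell g-\pi_{\ell/2}g)/2$. They lie in $\mathcal D(O(1))$ and are bounded by $\eta_{\ell/2}$. Apply Lemma 8(3) with $s=\pm\sqrt{\ell\Lambda/V_M(\ell)}$, which is allowed because $V_M(\ell)\ge M^{-5}$. A union bound shows that, with probability at least $1-m^{-2}$,

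$$|Z_Q(\pi_\ell g-\pi_{\ell/2}g)|\lesssim\sqrt{\ell\Lambda V_M(\ell)}\le\Lambda^{1/2}\ell^{1/z}\mathcal E$$

for all heavy $Q$, all such $\ell$, and all $g\in\mathcal G$. Summing over $\ell\le\ell_Q$ gives $|Z_Q(\bar g_Q)|\lesssim\Lambda^{1/2}j_Q^{1/z}\mathcal E$. By (8), the coarse parts contribute $O(k\Lambda^{3/2}\mathcal E)$, simultaneously for all $C$.

*Remainders with $j_Q>M$.* Here $k_Q=0$, and $\ell_Q\asymp M$ by (8). Since $MV_M(M)=\eta_M^2$ and $\|Z_Q\|_1\le2UM=48$,

$$|Z_Q(g_Q-\bar g_Q)|\lesssim\eta_{\ell_Q}\asymp\sqrt{\ell_QV_M(\ell_Q)}\le j_Q^{1/z}\mathcal E.$$

By (8), these remainders contribute $O(k\Lambda\mathcal E)$.

*Remainders with $j_Q\le M$.* Let $\mathcal A$ be the set of active heavy cubes with $j_Q\le M$, and let

$$H(C)=\sum_{Q\in\mathcal A}B_QZ_Q(g_Q-\bar g_Q)=\sum_{Q\in\mathcal A}\big(Z_Q\cdot y_C-B_QZ_Q(\bar g_Q)\big).\tag{9}$$

For these cubes $\ell_Q\asymp j_Q$. By (2) and (8),

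$$\sum_{Q\in\mathcal A}B_Q^2(1+k_Q)V_M(\ell_Q)\lesssim\mathcal E^2\sum_{Q\in\mathcal A}(j_Q+k_Q)\lesssim k\Lambda\mathcal E^2.$$

Take $s=\pm\Lambda^{1/2}/\mathcal E$, so that $2|s|B_Q\le m^4$. Apply Lemma 8(3) to $(g_Q-\bar g_Q)/2\in\mathcal D(O(1+k_Q))$, and use independence across cubes. For each fixed $C$ this gives

$$\mathbb Ee^{sH(C)}\le2^{|\mathcal A|}e^{O(k\Lambda^2)}=e^{O(k\Lambda^2)}.\tag{10}$$

Call two center sets equivalent if they have the same set $\mathcal A$, the same $\bar g_Q$ and $\lfloor mB_Q\rfloor$ for all $Q\in\mathcal A$, and the same $\lfloor my_C(x)\rfloor$ for all $x\in X$. By the last expression in (9), $H$ varies by $O(\|Z\|_1/m)=O(k\mathcal E)$ within a class.

We count the classes. Since $|\mathcal A|\lesssim k\Lambda$, $B_Q\lesssim k$, and $\sum_{Q\in\mathcal A}\ell_Q\lesssim k\Lambda$, there are $e^{O(k\Lambda^2)}$ choices for the data attached to cubes. Next, $y_C(x)\ge i/m$ holds exactly when

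$$|x-c|^2-\kappa^{2/z}\big(i/(mw(x))\big)^{2/z}\ge0\quad\text{for all }c\in C.$$

By (6), only $i=O(mk)$ is relevant. These are $m^{O(1)}$ polynomials of degree two in $dk+1$ variables, namely the centers and $\kappa^{2/z}$. By Proposition 1(2), the rounded vector $y_C$ takes $e^{O(k\Lambda)}$ values.

There are thus $e^{O(k\Lambda^2)}$ classes. Apply (10) and Markov's inequality to one representative of each. With probability at least $1-m^{-2}$, we obtain $\sup_C|H(C)|\lesssim k\Lambda^2/|s|=k\Lambda^{3/2}\mathcal E$. This proves (7). ∎

## Appendix B: Proof of Lemma 15

### A. Two Centers

For $\ell=1$ we have $\lambda=r=h$. Take $C_0=\{De_1\}$ and $c_1=-De_1$. Then $\phi_1$ is $O(1)$-Lipschitz and $\phi_1(x)\asymp\chi(x)(-x_1)_+$. Conditions (P1)–(P3) hold with $\mathbf n_1=e_1$ and $G_1=[-r/2,-r/4]\times[0,1]^{d-1}$.

### B. The Dihedral Pattern

For general $\ell$, put $b=\lambda/r$, so that $r\le a\le b\le1$. Let $\beta=\pi/\lceil8/b\rceil$ and $t=\tan\beta\in[b/3,b/2]$. Consider the wedge

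$$W=\{x:|x_2|\le tx_1\},$$

whose two walls have outer unit normals $\mathbf n_\pm=(-\sin\beta,\pm\cos\beta,0,\dots,0)$.

For $p=(p_2,\dots,p_d)$ let $u(p)=(1,p)/|(1,p)|$, and put $o=-e_1$. We will choose, in this order, a large integer $K_2$ and small constants $\kappa_1$ and $\kappa_2\le\kappa_1^2$. With $a'=\kappa_1a$, define

$$\Gamma=\{p\in a'\mathbb Z^{d-1}:|p_2|\le t/2,\ |p_j|\le1\text{ for }j\ge3\},$$

$$\Gamma'=\{p\in K_2a'\mathbb Z^{d-1}:t/8\le p_2\le t/4,\ |p_j|\le1/2\text{ for }j\ge3\}.$$

We require $K_2a'\le t/16$, which holds for small $\kappa_1$. Then $|\Gamma|\asymp|\Gamma'|\asymp b\ell$.

The base centers are the points $c_p=o+Du(p)$, $p\in\Gamma$, together with their rotations by multiples of $2\beta$ in the $(x_1,x_2)$-plane. The optional centers are the points $c_p'=o+(D-\kappa_2\lambda)u(p)$, $p\in\Gamma'$, together with the same rotations. Both families have size $\asymp\ell$, and all norms lie in $[D-2,D+2]$.

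Since $u_1(p)\ge d^{-1/2}$ on $\Gamma$,

$$-\mathbf n_\pm\cdot c_p\ge t\cos\beta\,\big(Du_1(p)/2-1\big)\gtrsim Db.\tag{11}$$

So the $c_p$ are exactly the base centers in $W$. The set $C_0$ is invariant under reflection in either wall. A center outside $W$ is brought strictly closer to every interior point of $W$ by one of these reflections. Hence

$$\operatorname{dist}(x,C_0)=\min_{p\in\Gamma}|x-c_p|\quad\text{for }x\in W.\tag{12}$$

By symmetry it suffices to study the functions $\phi_p$ attached to the centers $c'_p$. As $\operatorname{dist}(x,C_0)\le|x-c_p'|+\lambda$, we have $0\le\phi_p\lesssim\lambda$. This gives (P2).

### C. The Supports

Let $p\in\Gamma'$ and $x\in\operatorname{supp}\phi_p$. Then $x\in\mathbb B_{2R}$ and $|x-c_p|\le|x-c|+\kappa_2\lambda$ for all $c\in C_0$. Therefore

$$|x-c_p|^2-|x-c|^2\le3D\kappa_2\lambda\quad\text{for all }c\in C_0.\tag{13}$$

First let $c$ be the reflection of $c_p$ in a wall. The left side of (13) equals $4|\mathbf n_\pm\cdot c_p|(\mathbf n_\pm\cdot x)$. By (11) and $\lambda=br$, for small $\kappa_2$ we get

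$$\mathbf n_\pm\cdot x\le r/1000,\qquad\text{and hence}\qquad|x_2|\le t\,(x_1+1/300).\tag{14}$$

In particular $x_1\ge-1/300$, so we may write $x-o=(1+x_1)(1,v)$ with $|v|\lesssim1$.

Next let $c=c_{p'}$, where $p'\in\Gamma$ is one of the $2(d-1)$ lattice neighbors of $p$. With $F(p')=(1,v)\cdot u(p')$, the left side of (13) equals $2D(1+x_1)(F(p')-F(p))$. Thus $F(p')-F(p)\le3\kappa_2\lambda\le3a'^2$. The second derivatives of $F$ are bounded, so $|\nabla F(p)|\lesssim a'$. A direct computation gives

$$\nabla F(p)=\frac{(1+|p|^2)I-pp^{\mathsf T}}{(1+|p|^2)^{3/2}}\,(v-p).$$

This matrix is uniformly positive definite on $\Gamma$. Consequently $|v-p|\le K_1a'$, where $K_1$ depends only on $d$. Choose $K_2>2K_1$. Then distinct $p\in\Gamma'$ give disjoint supports.

We also have $v_2\ge t/16$, so $x_2>t/17$. By (14), $x_1>1/20$ and $0<x_2<2tx_1\le x_1\tan2\beta$. The polar angle of $(x_1,x_2)$ therefore lies in $(0,2\beta)$, and different rotations give disjoint supports. This proves (P1).

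### D. The Sets $G_p$

For $p\in\Gamma'$ and a small constant $c_0$, let

$$G_p=\Big\{o+s(1,v):\ |v-p|\le c_0a',\ \ 0\le s-\frac t{t-v_2}\le\frac r{4t}\Big\}.$$

Here $1\le s\le3$, so $G_p\subset\mathbb B_{5d}$. The parametrization has Jacobian $s^{d-1}$, so the volume of $G_p$ is $\gtrsim a^{d-1}r/b=r^2/(\lambda\ell)$.

For $x\in G_p$ we have $x_2>0$ and

$$\mathbf n_+\cdot x=\cos\beta\,\big(t-s(t-v_2)\big)\in[-r/4,0].$$

Thus $x\in W$. The map $u$ is bi-Lipschitz on bounded sets, so for small $c_0$ the direction $u(p)$ is the closest to $u(v)$ among those indexed by $\Gamma$. By (12), $c_p$ is a nearest base center to $x$. Moreover,

$$|x-c_p|^2-|x-c_p'|^2=\kappa_2\lambda\big(2D-\kappa_2\lambda-2(x-o)\cdot u(p)\big)\ge\kappa_2\lambda D.$$

Both distances are $\asymp D$, so $\phi_p(x)\gtrsim\lambda$. Finally, if $\mathbf n_+\cdot(x'-x)\ge r/2$, then $\mathbf n_+\cdot x'\ge r/4$, and (14) gives $\phi_p(x')=0$. This proves (P3). ∎

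## Appendix C: Proof of Lemma 16

### A. The Upper Bound

This bound holds for every choice of the points $x_j$.

Let $C_1$ consist of all base and optional centers. On $\mathbb B_{3R}$, the functions $D^{1-z}f_{C_0}$ and $D^{1-z}f_{C_1}$ are $O(1)$-Lipschitz and differ by $O(1)$. Each becomes concave after subtracting $K|x|^2$ for a suitable constant $K$. Their distributional Hessians therefore have total variation $O(1)$ on $\mathbb B_{2R}$. The same holds for

$$\sum_i\phi_i=D^{1-z}\chi\cdot(f_{C_0}-f_{C_1}).$$

By (P1), the total variations of the Hessians of the $\phi_i$ sum to $O(1)$.

Write $\nabla_y^2\phi=\phi(\cdot+y)-2\phi+\phi(\cdot-y)$. It follows that $\sum_i\|\nabla^2_y\phi_i\|_{L^1}\lesssim|y|^2$. Together with (P2), this gives

$$\sum_i\|\nabla_y^2\phi_i\|_{L^2}^2\lesssim\lambda|y|^2(1+|y|/r).$$

Let $y$ run over the coordinate vectors scaled to length $1/L$. Plancherel's theorem gives, for every $L>0$,

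$$\sum_i\int_{L/2\le|\zeta|\le L}|\widehat\phi_i(\zeta)|^2\,d\zeta\lesssim\frac\lambda{L^2}\Big(1+\frac1{rL}\Big).\tag{15}$$

Extend the integral over the translation in $T$ to all of $\mathbb R^d$, and use Plancherel's theorem again:

$$\sum_i\mathbb E_T\langle\sigma_\xi,\phi_i\circ T\rangle^2\lesssim\int|\widehat\sigma_\xi(\zeta)|^2\sum_i\mathbb E_{s,O}|\widehat\phi_i(O\zeta/s)|^2\,d\zeta.$$

The random vector $O\zeta/s$ lies in the shell of (15) with $L=|\zeta|$, and its density is $\lesssim|\zeta|^{-d}$. With $P(\zeta)=\sum_j\xi_je^{-\mathrm i\zeta\cdot x_j}$, we also have

$$|\widehat\sigma_\xi(\zeta)|\lesssim M^{-1}\min\{1,(r|\zeta|)^d\}\,|P(\zeta)|.$$

Since $2d\ge d+3$, these facts yield

$$\sum_i\mathbb E_T\langle\sigma_\xi,\phi_i\circ T\rangle^2\lesssim\frac{\lambda r^{d+2}}{M^2}\int\frac{|P(\zeta)|^2}{(1+r|\zeta|)^{d+2}}\,d\zeta.\tag{16}$$

Let $\psi$ be the uniform probability density on $\mathbb B_r$, so that $\widehat\psi\ge1/2$ on $\mathbb B_{1/r}$. Because $r\le h$ and each cell contains one point, the translates $\psi(\cdot-x_j)$ have bounded overlap. For any $\zeta_0$, Plancherel's theorem applied to $\sum_j\xi_je^{-\mathrm i\zeta_0\cdot x_j}\psi(\cdot-x_j)$ gives

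$$\int_{|\zeta-\zeta_0|\le1/r}|P(\zeta)|^2\,d\zeta\lesssim r^{-d}|\xi|^2.$$

Summing over a lattice of such balls bounds the right side of (16) by $O(\lambda r^2|\xi|^2/M^2)$. By the Cauchy–Schwarz inequality and (3),

$$N_0(\sigma_\xi)\lesssim\frac{\sqrt{\ell\lambda r^2}}M\,|\xi|=\sqrt{\ell V_M(\ell)}\,\frac{|\xi|}{\sqrt M}.$$

### B. The Lower Bound

Choose the $x_j$ independently and uniformly in their cells. Fix $i$, and fix $T$ with $\mathbf n_i\cdot Oe_1\ge1/2$. This condition on $T$ has probability $\gtrsim1$.

If $Tx_j\in G_i$, then (P3) shows that $\phi_i\circ T$ vanishes at all atoms of $\alpha_j$ other than $x_j$. Hence $\langle\alpha_j,\phi_i\circ T\rangle\gtrsim\lambda$. Let $n_i$ be the number of such indices $j$. Khintchine's inequality gives

$$\mathbb E_\xi|\langle\sigma_\xi,\phi_i\circ T\rangle|\gtrsim\lambda\sqrt{n_i}/M.$$

The set $T^{-1}G_i$ lies in $[-10d,10d]^d$. So $n_i$ is a sum of independent Bernoulli variables with

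$$\mathbb En_i\asymp M\operatorname{vol}(G_i)\gtrsim Mr^2/(\lambda\ell)\ge1,$$

by (3). It follows that $\mathbb En_i^2\lesssim(\mathbb En_i)^2$, and Hölder's inequality gives

$$\mathbb E\sqrt{n_i}\ge(\mathbb En_i)^{3/2}(\mathbb En_i^2)^{-1/2}\gtrsim\sqrt{\mathbb En_i}.$$

Averaging over $T$ and summing over $i$, we obtain

$$\mathbb E_x\mathbb E_\xi N_0(\sigma_\xi)\gtrsim\frac{\ell\lambda}M\sqrt{\frac{Mr^2}{\lambda\ell}}=\sqrt{\ell V_M(\ell)}.$$

Some choice of the points attains at least this average. ∎
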